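# Jacobian Limits for a Smoothed P-Matrix Complementarity Problem: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 2001 manuscript of Chen and Fukushima asserts that the smoothed solution function of a parametric P-matrix linear complementarity problem is continuously differentiable, that its Jacobians are uniformly bounded, and that their limits lie in the Clarke generalized Jacobian of the exact solution function. The third assertion is false, already with one parameter and two complementarity conditions. We give a short proof of the first two assertions in full, and of the third when a certain Schur complement is zero or has full row rank. For every other value of its rank there is a counterexample. We also determine the set of limits without any rank condition, and correct the consequences for stationary points.

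**Key words.** mathematical program with equilibrium constraints, P-matrix, normal map, smoothing, generalized Jacobian.

**AMS subject classifications.** 90C30, 90C33.

## 1 Introduction

This paper concerns the program

$$\begin{array}{ll}\text{minimize} & f(x,y)\\ \text{subject to} & x\in S:=\{x\in R^n \mid g(x)\le 0,\ h(x)=0\},\\ & 0\le y\ \perp\ My+Nx+q\ge 0.\end{array}\tag{1.1}$$

Here $f,g,h$ are continuously differentiable, $N\in R^{m\times n}$, $q\in R^m$, and $M\in R^{m\times m}$ is a P-matrix, meaning that its principal minors are positive. The last constraint then determines a unique $y=y(x)$ for each $x$ [6, Theorem 3.3.7]. Thus (1.1) amounts to the *reduced problem* of minimizing $\theta(x)=f(x,y(x))$ over $S$.

Chen and Fukushima [3] approximate $y(x)$ by means of the smoothed Fischer–Burmeister function. Equivalently, they use the solution $y_\mu(x)$ of

$$w=My+Nx+q,\qquad y\ge0,\quad w\ge 0,\qquad y_iw_i=\mu^2\quad(i=1,\dots,m),\tag{1.2}$$

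so that $y_0(x)=y(x)$. Their *smoothing problem* is to minimize $\theta_\mu(x)=f(x,y_\mu(x))$ over $S$, with $\mu>0$.

Write $\Lambda(\bar x)$ for the set of accumulation points of the Jacobians $y_\mu'(x)$ as $\mu\downarrow0$ and $x\to\bar x$. The main theorem of [3], on which its stationarity results rest, is Theorem 2.2. It states that $y_\mu$ is continuously differentiable, that $y'_\mu(x)$ is bounded independently of $\mu$ and $x$, and that

$$\Lambda(\bar x)\subseteq\partial y(\bar x)\tag{1.3}$$

for every $\bar x$.

**This theorem cannot be proved at full strength, because (1.3) is false.** In Example 4.1 the second component of $y$ vanishes identically, while the second component of $y_\mu'(0)$ equals $-3/20$ for every $\mu>0$. We prove the other assertions as stated, and we prove (1.3) under a rank condition. All comments on [3] refer to the manuscript of June 5, 2001. We have not seen the text of the later journal version [4], whose statements may differ.

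The proof uses one change of variables, Cramer's rule and Hadamard's inverse function theorem. It dispenses with several ingredients of [3]: the differentiability criterion for $y$, the nonsmooth mean-value theorem, the separate calculation of an error bound, and the quoted results on solvability and nonsingularity of the smoothed system.

The tools have earlier sources. The change of variables leads to Robinson's normal map [12], whose smoothing was studied by Chen, Harker and Pınar [2]. The nonsingularity in Lemma 2.1 is known [1, 8]. Pfrommer et al. [11, Lemma 4.6] expressed the Jacobian of a log-barrier solution of a quadratic program as a convex combination of active-set Jacobians, and Lemma 2.1 is a P-matrix form of that idea. The first inclusion in Theorem 2.1(2) is contained in the valid part of the argument of [3]. Xu, Dai, Liu and Wang [13, Theorem 3.2] prove an analogous inclusion for nonlinear lower-level programs. Describing $\partial y$ through active-set Jacobians is standard in implicit programming [10].

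Section 2 proves the corrected theorem and then computes $\Lambda(\bar x)$. Section 3 treats limits of optimal and stationary points. Section 4 gives the counterexamples.

As for notation, $\|\cdot\|$ is the Euclidean norm or its operator norm, and $e_i$ is the $i$th unit vector. The submatrix of $A$ with rows $\mathcal J$ and columns $\mathcal K$ is $A_{\mathcal J\mathcal K}$, and a single subscript selects rows. The Clarke generalized Jacobian $\partial y(\bar x)$ is the convex hull of all limits of $y'(x_k)$, where $x_k\to\bar x$ through points of differentiability [5].

## 2 The smoothing function and its Jacobians

For $t\in[0,1]^m$, put $T=\operatorname{diag}(t)$ and

$$B(t)=I+(M-I)T,\qquad V(t)=-TB(t)^{-1}N.$$

**Lemma 2.1** *The matrix $B(t)$ is nonsingular for all $t\in[0,1]^m$. If $t$ lies in a face $Q$ of this cube, possibly the whole cube, then $V(t)$ is a convex combination of the matrices $V(\sigma)$ with $\sigma$ a vertex of $Q$.*

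**Proof:** Call a function *multiaffine* if it is affine in each $t_i$ separately. Interpolating in one variable at a time shows that such a function satisfies

$$\varphi(t)=\sum_{\sigma\in\{0,1\}^m}\pi_\sigma(t)\varphi(\sigma),\qquad \pi_\sigma(t)=\prod_{\sigma_i=1}t_i\prod_{\sigma_i=0}(1-t_i).$$

The weights $\pi_\sigma(t)$ are nonnegative, sum to one, and vanish when $t\in Q$ and $\sigma\notin Q$.

Column $i$ of $B(t)$ is $(1-t_i)e_i+t_iMe_i$. So $\Delta(t)=\det B(t)$ is multiaffine, and each $\Delta(\sigma)$ is a principal minor of $M$ or equals $1$. Hence $\Delta(t)=\sum_\sigma\pi_\sigma(t)\Delta(\sigma)>0$.

By Cramer's rule, the $(i,j)$ entry of $\Delta(t)V(t)$ is $-t_i$ times the determinant of $B(t)$ with column $i$ replaced by $Ne_j$. That determinant is multiaffine and does not involve $t_i$. Therefore $\Delta V$ is multiaffine too, and

$$V(t)=\sum_\sigma\frac{\pi_\sigma(t)\Delta(\sigma)}{\Delta(t)}\,V(\sigma).\qquad ∎$$

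In particular, $V$ is continuous on the cube, and $\beta=\max_{t\in[0,1]^m}\|B(t)^{-1}\|$ is finite.

For $\mu\ge0$, let

$$\rho_\mu(a)=\tfrac12\big(a+\sqrt{a^2+4\mu^2}\big)$$

be the Chen–Harker–Kanzow–Smale function, applied to vectors componentwise. It is 1-Lipschitz in $a$ and in $\mu$. With $s=y-w$, the conditions $y,w\ge0$ and $y_iw_i=\mu^2$ say exactly that $y=\rho_\mu(s)$. So (1.2) becomes

$$H_\mu(s):=s+(M-I)\rho_\mu(s)=-Nx-q.\tag{2.1}$$

For $\mu=0$ this has a unique solution $s_0(x)$, because $y(x)$ exists and is unique.

For $\mu>0$ we use Hadamard's theorem [9, 5.3.10]: *a $C^1$ map $H:R^m\to R^m$ whose Jacobians are nonsingular and satisfy $\|H'(s)^{-1}\|\le\beta$ for all $s$ is a homeomorphism onto $R^m$.* By the local inverse function theorem, $H^{-1}$ is then $C^1$ and $\beta$-Lipschitz.

**Lemma 2.2** *For $\mu>0$, equation (2.1) has a unique solution $s_\mu(x)$. The function $y_\mu=\rho_\mu\circ s_\mu$ is $C^1$, and*

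$$y_\mu'(x)=V(t_\mu(x)),\qquad\text{where } t_\mu(x)_i=\rho_\mu'(s_\mu(x)_i)\in(0,1).\tag{2.2}$$

*Moreover, for all $\eta\ge0$ and $x,\bar x\in R^n$,*

$$\|s_\mu(x)-s_\eta(\bar x)\|\le\beta\big(\|N\|\,\|x-\bar x\|+\sqrt m\,\|M-I\|\,|\mu-\eta|\big).\tag{2.3}$$

**Proof:** We have $H_\mu'(s)=B(t)$ with $t_i=\rho'_\mu(s_i)\in(0,1)$, so Hadamard's theorem applies. Thus $s_\mu(x)=H_\mu^{-1}(-Nx-q)$, and the chain rule gives (2.2). For $z=s_\eta(\bar x)$, equation (2.1) gives

$$H_\mu(s_\mu(x))-H_\mu(z)=-N(x-\bar x)-(M-I)\big(\rho_\mu(z)-\rho_\eta(z)\big).$$

Since $H_\mu^{-1}$ is $\beta$-Lipschitz, (2.3) follows. ∎

Now fix $\bar x$ and put $\bar s=s_0(\bar x)$. Let $\mathcal J,\mathcal K,\mathcal L$ be the sets of indices at which $\bar s_i$ is positive, zero and negative, respectively. Thus $\mathcal K$ is the set where strict complementarity fails. Define

$$Q=\{t\in[0,1]^m\mid t_i=1\ (i\in\mathcal J),\ \ t_i=0\ (i\in\mathcal L)\},\qquad \widehat N=N_{\mathcal K}-M_{\mathcal K\mathcal J}M_{\mathcal J\mathcal J}^{-1}N_{\mathcal J}.$$

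We say that the *rank condition* holds at $\bar x$ if $\widehat N$ is zero (or empty) or has full row rank.

The condition is automatic if $|\mathcal K|\le1$, and it holds at every point if $N$ has full row rank. Full row rank of $\widehat N$ is the MPEC linear independence constraint qualification (see [7]) for the complementarity constraints alone.

**Theorem 2.1** *Let $M$ be a P-matrix and $\bar x\in R^n$.*

1. *For every $\mu>0$, the function $y_\mu$ is continuously differentiable. All its Jacobians lie in the polytope $\operatorname{co}\{V(\sigma)\mid\sigma\in\{0,1\}^m\}$, which does not depend on $\mu$.*
2. *$\Lambda(\bar x)\subseteq V(Q)\subseteq\operatorname{co}\{V(\sigma)\mid\sigma\text{ is a vertex of }Q\}$.*
3. *If the rank condition holds at $\bar x$, then $\Lambda(\bar x)\subseteq\partial y(\bar x)$.*

**Proof:** 1. Combine Lemmas 2.1 and 2.2.

2. As $\mu\downarrow0$ and $x\to\bar x$, estimate (2.3) gives $s_\mu(x)\to\bar s$. Since $\rho_\mu'(a)=\frac12\big(1+a/\sqrt{a^2+4\mu^2}\big)$, every accumulation point of $t_\mu(x)$ lies in $Q$. Now use (2.2), the continuity of $V$ on the compact cube, and Lemma 2.1.

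3. Since $\partial y(\bar x)$ is convex, it suffices to show that it contains $V(\sigma)$ for each vertex $\sigma$ of $Q$. Write $B=B(\sigma)$ and $Z=-B^{-1}N$. The orthant

$$O=\{s\mid s_i\ge0\text{ if }\sigma_i=1,\ \ s_i\le0\text{ if }\sigma_i=0\}$$

contains $\bar s$, and on it $\rho_0(s)=\operatorname{diag}(\sigma)s$ and $H_0(s)=Bs$. By uniqueness in (2.1),

$$y(\bar x+u)=y(\bar x)+V(\sigma)u\qquad\text{whenever }\ \bar s+Zu\in O.\tag{2.4}$$

For small $u$, this requirement restricts only the signs of $Z_{\mathcal K}u$.

Eliminating $Z_{\mathcal J}$ from rows $\mathcal J\cup\mathcal K$ of $BZ=-N$ gives

$$EZ_{\mathcal K}=-\widehat N,\qquad E=B_{\mathcal K\mathcal K}-M_{\mathcal K\mathcal J}M_{\mathcal J\mathcal J}^{-1}B_{\mathcal J\mathcal K}.$$

Here $E$ is nonsingular, since $\det B=\det M_{\mathcal J\mathcal J}\det E$. By the rank condition, $Z_{\mathcal K}$ is therefore zero or surjective. In either case the sign restrictions hold on a nonempty open cone of vectors $u$. By (2.4), $y$ has Jacobian $V(\sigma)$ at points arbitrarily close to $\bar x$. ∎

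This completes the proof of the corrected theorem. The error bound of [3, Theorem 2.1] also follows, by (2.3) and the Lipschitz properties of $\rho$.

**Corollary 2.1** *Let $\kappa=\sqrt m\,(1+\beta\|M-I\|)$. For $\mu>0$, $\eta\ge0$ and $x,\bar x\in R^n$,*

$$\|y_\mu(x)-y_\eta(\bar x)\|\le\beta\|N\|\,\|x-\bar x\|+\kappa|\mu-\eta|.$$

The next result is not used elsewhere. It identifies the left side of (1.3) with no rank condition. For $d\in R^m$, put

$$p_i(d)=\begin{cases}d_i& i\in\mathcal J\\ \rho_1(d_i)& i\in\mathcal K\\ 0& i\in\mathcal L,\end{cases}\qquad G(d)=d+(M-I)p(d),$$

and let $\tau(d)\in Q$ be the diagonal of $p'(d)$.

**Proposition 2.1** *$\Lambda(\bar x)$ is the closure of $\{V(\tau(d))\mid G(d)\in\operatorname{range}N\}$.*

**Proof:** Since $G'(d)=B(\tau(d))$, the map $G$ is a bijection with a $\beta$-Lipschitz inverse. Let $\mu\downarrow0$ and $x\to\bar x$, and write

$$s=s_\mu(x),\qquad d=(s-\bar s)/\mu,\qquad u=(x-\bar x)/\mu.$$

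For $i\in\mathcal K$ we have $\rho_\mu(s_i)=\mu\rho_1(d_i)$ and $\rho_\mu'(s_i)=\rho_1'(d_i)$. For $i\notin\mathcal K$ we have $s_i\to\bar s_i\ne0$, and so $\rho_\mu(s_i)=\rho_0(s_i)+O(\mu^2)$. Consequently

$$\rho_\mu(s)-\rho_0(\bar s)=\mu p(d)+O(\mu^2),\qquad t_\mu(x)-\tau(d)\to0.$$

Subtract the equations (2.1) for $s$ and $\bar s$ and divide by $\mu$. This gives $G(d)=-Nu+O(\mu)$, and hence $d=G^{-1}(-Nu)+O(\mu)$.

The map $\tau$ is Lipschitz because $0<\rho_1''\le1/4$, and $V$ is uniformly continuous on the cube. Therefore

$$y'_\mu(x)-V\big(\tau(G^{-1}(-Nu))\big)\to0,$$

whether or not $u$ stays bounded. So $\Lambda(\bar x)$ lies in the stated closure. For the converse, take $x=\bar x+\mu u$ with $u$ fixed, and note that $\Lambda(\bar x)$ is closed. ∎

## 3 Convergence analysis

We now derive corrected forms of the convergence results of [3]. For a vector $a\in R^n$, consider the system

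$$a+g'(x)^T\lambda+h'(x)^T\nu=0,\qquad\min(\lambda,-g(x))=0,\qquad h(x)=0.\tag{3.1}$$

A triple $(x,\lambda,\nu)$ is a *KKT point* of the smoothing problem if (3.1) holds with $a=\nabla\theta_\mu(x)$. It is a *Clarke stationary point* of the reduced problem if (3.1) holds for some $a$ with $a^T\in\partial\theta(x)$. A point $x\in S$ is *B-stationary* for the reduced problem if $\theta'(x;u)\ge0$ for all $u$ in the tangent cone of $S$ at $x$.

The Mangasarian–Fromovitz constraint qualification (MFCQ) at $x$ requires that $h'(x)$ have full row rank, and that some $v$ satisfy $h'(x)v=0$ and $g_i'(x)v<0$ whenever $g_i(x)=0$.

**Theorem 3.1** *Let $S$ be nonempty and bounded. Then every smoothing problem has an optimal solution, and accumulation points of such solutions as $\mu\downarrow0$ solve the reduced problem.*

**Proof:** The set $S$ is compact, so minimizers $x_\mu$ exist. By Corollary 2.1, $\varepsilon_\mu=\max_S|\theta_\mu-\theta|$ tends to zero. The claim follows from $\theta(x_\mu)\le\min_S\theta+2\varepsilon_\mu$ and the continuity of $\theta$. ∎

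Theorem 3.1 is [3, Corollary 3.3]. Under MFCQ, the minimizers it provides have multipliers, so KKT points exist.

**Theorem 3.2** *Let $S$ be bounded and satisfy MFCQ at each of its points. Let $(x_k,\lambda_k,\nu_k)$ be KKT points of the smoothing problems with $\mu_k\downarrow0$. This sequence is bounded, and each accumulation point $(\bar x,\bar\lambda,\bar\nu)$ has the following properties.*

1. *It satisfies (3.1) with $a=\nabla_xf(\bar x,y(\bar x))+W^T\nabla_yf(\bar x,y(\bar x))$ for some $W\in\Lambda(\bar x)$.*
2. *If the rank condition holds at $\bar x$, it is Clarke stationary.*
3. *Suppose that $\nabla_yf(\bar x,y(\bar x))\ge0$. Then $\bar x$ is B-stationary if either (i) the rank condition holds at $\bar x$ and the components of $y$ are convex, or (ii) the components of every $y_{\mu_k}$ are convex.*

**Proof:** The gradients $\nabla\theta_{\mu_k}(x_k)$ are bounded, by Theorem 2.1(1) and Corollary 2.1. Suppose the multipliers were unbounded. Dividing the first equation of (3.1) by their norm and passing to a subsequence would give $x\in S$ and $(\lambda,\nu)\neq0$ with

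$$g'(x)^T\lambda+h'(x)^T\nu=0,\qquad\lambda\ge0,\qquad\lambda^Tg(x)=0.$$

Multiplying by the vector $v$ of MFCQ forces $\lambda=0$, and then $\nu=0$. This is a contradiction.

1. Pass to a further subsequence along which $y'_{\mu_k}(x_k)\to W$, and take limits in (3.1).

2. Theorem 2.1(3) gives $W\in\partial y(\bar x)$. The ordinary chain rule applies to $\theta$ wherever $y$ is differentiable. Taking limits and convex combinations yields $a^T\in\partial\theta(\bar x)$.

3. In both cases the components of $y$ are convex, and

$$y(z)\ge y(\bar x)+W(z-\bar x)\qquad\text{for all }z.$$

In case (i), this follows from the gradient inequality at points of differentiability, since $W\in\partial y(\bar x)$. In case (ii), it is the limit of the gradient inequalities for $y_{\mu_k}$ at $x_k$.

Hence $y'(\bar x;u)\ge Wu$, and so $\theta'(\bar x;u)\ge a^Tu$. For a tangent vector $u$ we have $h'(\bar x)u=0$ and $\bar\lambda^Tg'(\bar x)u\le0$. Then (3.1) gives $a^Tu\ge0$. ∎

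Case (ii) covers the triangular P-matrices with nonpositive off-diagonal entries, for which Chen and Fukushima proved convexity [3, Lemma 2.4].

## 4 Counterexamples

**Example 4.1** Let $n=1$, $m=2$, $q=0$ and

$$M=\begin{pmatrix}1&0\\ 3/2&1\end{pmatrix},\qquad N=\begin{pmatrix}-1\\0\end{pmatrix}.$$

All principal minors of $M$ equal $1$, and $y(x)=(\max(x,0),\,0)^T$. Hence $\partial y(0)=[0,1]\times\{0\}$.

For $\mu>0$, the components $(b,c)$ of $y_\mu(x)$ are positive and satisfy

$$b(b-x)=\mu^2,\qquad c\big(c+\tfrac32b\big)=\mu^2.$$

At $x=0$ this gives $b=\mu$ and $c=\mu/2$. Differentiating both equations there gives $2\mu b'=\mu$ and $\frac52\mu c'+\frac34\mu b'=0$. Therefore

$$y_\mu'(0)=\begin{pmatrix}1/2\\-3/20\end{pmatrix}\notin\partial y(0)\qquad\text{for every }\mu>0.$$

Thus (1.3) fails. It fails even if $x$ is held at $\bar x$, and even if $\partial y$ is replaced by the product of the generalized gradients of its components.

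The argument in [3] examines the indices of $\mathcal K$ one at a time, and then treats the resulting choices of $t_i$ as independent. In this example the vertex $\sigma=(1,1)$ gives $V(\sigma)=(1,-3/2)^T$, which is not a derivative of $y$ at any point. Nevertheless it has weight $1/10$ in the convex combination representing $y_\mu'(0)$, since $t_\mu(0)=(1/2,1/5)$.

The failure carries over to the optimization problem. Take $f(x,y)=3x+20y_2$ and $g(x)=x^2-1$, with no equality constraints. Then $S=[-1,1]$, MFCQ holds, the components of $y$ are convex, and $\nabla_yf\ge0$. Since $\theta_\mu'(0)=0$, the origin is stationary for every smoothing problem. But $\theta(x)=3x$, so the origin is neither Clarke stationary nor B-stationary for the reduced problem. Hence Theorem 3.2, Lemma 3.1 and Theorem 3.3(2) of [3] also need an additional hypothesis.

**Example 4.2** Let $0<r<k$ be integers. Append to the complementarity system of Example 4.1 the following uncoupled pairs $(y_i,w_i)$:

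- $r-1$ pairs with $w_i=y_i-x_j$, each with its own new parameter $x_j$;
- $k-r-1$ pairs with $w_i=y_i$.

At the origin, $|\mathcal K|=k$ and $\widehat N=N$ has rank $r$. The second components of $y$ and $y_\mu$ are unchanged, so (1.3) still fails. Thus $0$ and $|\mathcal K|$ are the only values of $\operatorname{rank}\widehat N$ that guarantee (1.3).

**Example 4.3** Boundedness of $S$ in Theorem 3.1 cannot be replaced by boundedness of a level set of $\theta$, as is done in [3, Theorem 3.1]. Take $n=m=1$, $M=1$, $N=-1$, $q=0$, $S=R$ and

$$f(x,y)=x^2-x^4y(y-x).$$

Then $\theta(x)=x^2$ has bounded level sets, while $\theta_\mu(x)=x^2-\mu^2x^4$ is unbounded below for every $\mu>0$.
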